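# Sharp Regret Bounds for Caching with Explicit Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eliáš, Kaplan, Mansour and Moran study caching with a cache of size $k$ when the algorithm knows a class of $\ell$ candidate request sequences. They bound the cost above the offline optimum by $k\log\ell$ when the input belongs to the class. For inputs at Hamming distance $\mu^\star$ from the class, they give a randomized bound of $(5+6/k)\mu^\star+(2k+1)\ln\ell$. We improve both bounds. In the first case we obtain $\frac k2\log\ell$ deterministically and $\frac{k-1}2\log\ell$ with randomization. Both values are exactly optimal when $k$ is even and $\ell$ is a power of two. In the second case we obtain $2\mu^\star+O(k\log\ell)$, and no coefficient below 2 works for all $k$. We also give a deterministic algorithm for the second case, and we replace $\log\ell$ by the Littlestone dimension of the class.

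## 1 Introduction

A learning-augmented algorithm receives predictions about its input, and its guarantee depends on their accuracy [LV21]. The predictions usually come from a black box. Eliáš, Kaplan, Mansour and Moran [EKMM24] instead give the algorithm a *hypothesis class* $\mathcal H$ of plausible inputs and let it learn, as it runs, which of them to trust.

In their *realizable* setting the input is a member of $\mathcal H$. In their *agnostic* setting it is arbitrary, and the guarantee depends on its distance from $\mathcal H$. A solution has two components: a *predictor*, which solves a learning task, and an algorithm, which acts on the predictor's output.

Their first main theorem bounds the *regret* for caching, that is, the cost of the algorithm minus the offline optimum. We address three questions that it leaves open. What is the true price of a wrong request, and of a bit of uncertainty about the hypothesis? Does the agnostic setting need randomization? Is the size of $\mathcal H$ the right measure of its complexity?

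Our answers come from letting the predictor use more of the structure of caching. In the realizable setting, one cache can be close to the optimal caches of several hypotheses at once. In the agnostic setting, a wrong prediction causes two extra faults only if the requested page was used more recently than the predicted one. A predictor that leans towards recent pages therefore saves a little whenever the hypotheses disagree, and the saving pays for its switches.

### 1.1 Performance bounds of our algorithms

Figure 1 compares our bounds with Theorem 1 of [EKMM24].

| setting | [EKMM24] | this paper | lower bound (this paper) |
|---|---|---|---|
| realizable, deterministic | $k\log\ell$ | $\frac k2\log\ell$ | $\lfloor k/2\rfloor\log\ell$ |
| realizable, randomized | $k\log\ell$ | $\frac{k-1}2\log\ell$ | $\frac{k-1}2\log\ell$ |
| agnostic, randomized | $(5+\frac6k)\mu^\star+(2k+1)\ln\ell$ | $2\mu^\star+O(k\log\ell)$ | $(2-\frac1{k-1}-\epsilon)\mu^\star+\frac{k-1}2\log\ell$ |
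| agnostic, deterministic | none | $(3+\epsilon)\mu^\star+O_\epsilon(kd)$ | $2\mu^\star+\lfloor k/2\rfloor\log\ell$ |

*Figure 1: Regret bounds. Here $k$ is the cache size, $\ell$ is the size of $\mathcal H$, $d\le\log\ell$ is its Littlestone dimension, and $\mu^\star$ is the distance of the input from $\mathcal H$. The lower bounds are shown for $k\ge3$ and $\ell$ a power of two.*

**Organization.** Section 2 states the results and Section 3 discusses earlier work. Section 4 treats the realizable setting as a warm-up. Section 5 proves the main theorem, Section 6 treats deterministic algorithms and large classes, and Section 7 gives the lower bounds. Section 8 is a short note on load balancing.

## 2 Main Results

There is a universe $U$ of pages. The initial cache $x_0$ consists of $k$ blank pages that are never requested. The requests $r=r_1,\dots,r_T$ arrive online, and after seeing $r_t$ the algorithm chooses a set $x_t\ni r_t$ of $k$ pages. Its cost is $\sum_t\operatorname{dist}(x_{t-1},x_t)$, where $\operatorname{dist}(x,y)=|y\setminus x|$. We write $\mathrm{OPT}(r)$ for the offline optimum. Inputs are fixed independently of the algorithm's random choices, and $\log$ has base 2.

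**Hypotheses.** The class $\mathcal H$ is a set of $\ell$ request sequences of length $T$, known in advance. The algorithm does not know the distance
$$\mu^\star=\min_{h\in\mathcal H}|\{t:h_t\ne r_t\}|.$$

### 2.1 Realizable Setting

The caches that are optimal for the requests seen so far are the bases of a matroid. We use this to divide the cache among the possible continuations of the input.

**Theorem 1 (Realizable caching).** For $r\in\mathcal H$, there is a deterministic algorithm with cost at most $\mathrm{OPT}(r)+\frac k2\log\ell$, and a randomized algorithm with expected cost at most $\mathrm{OPT}(r)+\frac{k-1}2\log\ell$.

### 2.2 Agnostic Setting

**The learning task: prediction with discounted mistakes.** The predictor maintains a predicted sequence and pays $k-1$ to replace it. A wrong prediction costs 2 and an abstention costs 1. Certain mistakes, in which the predicted page is the more recent one, cost only $3/2$. We show that the total loss in this task bounds the regret of Belady's rule run on the predictions. Our predictor samples two hypotheses and blends them so as to collect the discount.

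**Theorem 2 (Agnostic caching).** There is a randomized algorithm whose expected cost on every input $r$ is at most
$$\mathrm{OPT}(r)+2\mu^\star+34\,k\ln\ell .$$
A simpler variant has expected cost at most $\mathrm{OPT}(r)+4\mu^\star+(2k+1)\ln\ell$.

The first bound is our main result. The second keeps the additive term of [EKMM24], so it is smaller than their bound whenever $\mu^\star>0$.

The next theorem removes the need for randomization and the dependence on $\ell$. The Littlestone dimension $d$, defined in Section 6, is at most $\log\ell$ and can be far smaller. For example, $d=1$ if the hypotheses modify one base sequence in pairwise disjoint windows.

**Theorem 3 (Deterministic algorithms and large classes).** Let $\mathcal H$ be a finite or infinite class of Littlestone dimension $d$, and let $0<\epsilon\le\frac12$. There is a deterministic algorithm with regret at most
$$(3+\epsilon)\mu^\star+O\big(\epsilon^{-2}\log(1/\epsilon)\,kd\big),$$
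and a randomized algorithm with expected regret at most $(2+\epsilon)\mu^\star+O(\log(1/\epsilon)\,kd)$.

### 2.3 Lower Bounds

**Theorem 4 (Lower bounds).** Let $k\ge2$, let $\ell$ be a power of two, and let $\mu\ge0$ be an integer. For each item there is a class of size $\ell$ with the stated property.

- (a) Given $\epsilon>0$, every randomized algorithm has expected regret at least $(2-\frac1{k-1}-\epsilon)\mu+\frac{k-1}2\log\ell$ on some input with $\mu^\star\le\mu$.
- (b) If $k\ge3$ or $\mu=0$, every deterministic algorithm has regret at least $2\mu+\lfloor k/2\rfloor\log\ell$ on some input with $\mu^\star\le\mu$.
- (c) If $\ell\ge2$, every deterministic algorithm has regret at least $2\mu^\star+\sqrt{\ell/2}$ on some input.

By (a), the coefficient 2 in Theorem 2 is the smallest one valid for all $k$. By (c), no deterministic algorithm achieves $2\mu^\star+O(k\log\ell)$.

Some gaps remain. For a fixed $k\ge3$, we only locate the best coefficient of $\mu^\star$ in $[2-\frac1{k-1},2]$ for randomized algorithms and in $[2,3]$ for deterministic ones. The constant 34 is not optimized.

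## 3 Related Work

The closest works are [EKMM24], Emek, Kutten and Shi [EKS21], and Skachkov, Ponomaryov, Dorn and Demin [SPDD27]. Emek et al. introduced caching with several predicted sequences and obtained regret $O(\mu^\star+k+\sqrt{Tk\log\ell})$. Eliáš et al. removed the dependence on $T$. Both agnostic algorithms are randomized. Eliáš et al. also state a randomized lower bound of $\frac k2\log\ell$ in the realizable setting. Theorems 1 and 4 show that $k$ should read $k-1$ there.

Skachkov et al. work with a single predictor of next arrival times, the model of [LV21, Wei20]. Their Lemma 3.1 bounds the regret of a deterministic rule by the number of wrong predictions, plus $k-1$ if the rule is started in the middle of the input. Emek et al. show that a sequence with $\mu$ wrong requests yields at most $2\mu$ wrong arrival times. So the upper bound $2\mu^\star$ for $\ell=1$ follows from earlier work, and so, in essence, does our Lemma 10 without discounts and abstentions.

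Combining that bound with multiplicative weights as in [BB00, EKMM24] would give $(2+\epsilon)\mu^\star+O(\epsilon^{-1}k\log\ell)$. Even for the best $\epsilon$, this has an extra term of order $\sqrt{\mu^\star k\log\ell}$. Theorem 2 removes that term, and the discount is the new ingredient that makes this possible.

We borrow several ideas.

- Neu and Zhivotovskiy [NZ20] showed that an option slightly cheaper than a random guess cancels the variance term in the analysis of multiplicative weights [LW94]. We use the discount in this way.
- Coupling consecutive samples so that they rarely change is standard [BB00, GVW10].
- The predictor in Section 4 is a form of randomized halving [CFH+97].
- The matroid in Section 4 restates the structure of the paging work function found by Koutsoupias and Papadimitriou [KP00].
- Section 6 weights branching copies of Littlestone's standard optimal algorithm [Lit88], in the manner of [CFHW96, BPS09]. See [FHMM23] for sharp mistake bounds without switching costs.

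## 4 Warm-up: Caching in the Realizable Setting

**Optimal caches.** For each request sequence $v$ we define a matroid $M_v$ of rank $k$ on the pages. For the empty sequence, the only base is $x_0$. Call a page $p$ *old* after $v$ if it lies in some base of $M_v$, and *new* otherwise.

- If $p$ is old, the bases of $M_{vp}$ are the bases of $M_v$ that contain $p$.
- If $p$ is new, they are the sets $B-q+p$, where $B$ is a base of $M_v$ and $q\in B$.

The first operation contracts $p$ and restores it as a coloop. The second truncates to rank $k-1$ and makes $p$ a coloop. So $M_{vp}$ is a matroid, and all its bases contain $p$.

Let $N(v)$ be the number of requests in $v$ that were new on arrival. By definition, every base $X$ of $M_{vp}$ has a *predecessor*: a base $Y$ of $M_v$ with $\operatorname{dist}(Y,X)=N(vp)-N(v)$.

**Lemma 5.** $\mathrm{OPT}(r)\ge N(r)$.

*Proof.* Let $x_1,\dots,x_T$ be any solution, and let $\rho_t$ be the rank function of $M_{r_1\dots r_t}$. Take a maximum $\rho_{t-1}$-independent subset $S$ of $x_t$.

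If $r_t$ is old, we may choose $S\ni r_t$, and then $S$ is $\rho_t$-independent. If $r_t$ is new, then $r_t\notin S$, so $|S|<k$ and $S+r_t$ is $\rho_t$-independent. Hence
$$\rho_t(x_t)\ge\rho_{t-1}(x_t)+\mathbf 1[r_t\text{ new}]\ge\rho_{t-1}(x_{t-1})-\operatorname{dist}(x_{t-1},x_t)+\mathbf 1[r_t\text{ new}].$$
Sum over $t$ and use $\rho_0(x_0)=k\ge\rho_T(x_T)$. ∎

**Predictor.** The prefixes of the hypotheses form a tree. Let $n_v$ be the number of hypotheses that extend $v$. To each child $c$ of $v$, the predictor assigns the confidence
$$q_c=\max\{0,\;1-\tfrac12\log(n_v/n_c)\}.$$

**Lemma 6.** The confidences of the children of any node sum to at most 1. Along any path from the root to a leaf, $\sum_c(1-q_c)\le\frac12\log\ell$.

*Proof.* Suppose that $j\ge1$ children have positive confidence. By concavity of the logarithm, their confidences sum to at most $j-\frac j2\log j$. This equals 1 for $j=1,2$ and is smaller for $j\ge3$. For the second claim, the bounds $1-q_c\le\frac12\log(n_v/n_c)$ telescope. ∎

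**Algorithm.** We assign a base $X_v$ of $M_v$ to every node, working from the leaves upwards. Leaves receive arbitrary bases. At an inner node $v$, let $Y_c$ be a predecessor of $X_c$ for each child $c$, and choose $X_v$ by the next lemma. At time $t$, the algorithm moves to $X_{r_1\dots r_t}$.

**Lemma 7.** There is a base $X_v$ of $M_v$ with $\operatorname{dist}(X_v,Y_c)\le k(1-q_c)$ for every child $c$. There is also a random base with $\mathbb E\operatorname{dist}(X_v,Y_c)\le(k-1)(1-q_c)$ for every child $c$.

*Proof.* The root has only one base, so assume that $v$ has a last request $z$. Every base contains $z$.

For each child with $q_c>0$, put $a_c=\lceil kq_c\rceil-1<kq_c$. By Lemma 6, these integers sum to at most $k-1$. Start from the independent set $\{z\}$, and for each such child in turn add $a_c$ further elements of $Y_c$. Before each addition the set has fewer than $k=|Y_c|$ elements, so the augmentation axiom lets us keep it independent. Extend the result to a base $X_v$. Then $|X_v\cap Y_c|\ge1+a_c\ge kq_c$. For children with $q_c=0$ there is nothing to prove.

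For the second claim, take $X_v=Y_c$ with probability $q_c$, and any base with the remaining probability. Any two bases share $z$, so their distance is at most $k-1$. ∎

*Proof of Theorem 1.* The move from $X_v$ to $X_c$ costs at most $\operatorname{dist}(X_v,Y_c)+N(c)-N(v)$. Sum along the path of $r$ and apply Lemmas 5, 6 and 7. ∎

## 5 Caching in the Agnostic Setting

**Learning task.** Before seeing $r_t$, the predictor holds a sequence $\pi\in(U\cup\{\bot\})^T$. Round $t$ is an *abstention* if $\pi_t=\bot$ and a *mistake* if $\pi_t\notin\{r_t,\bot\}$.

A predictor that never uses $\bot$ may attach to $\pi$ *candidate sets* $C_1,\dots,C_T$ with $\pi_u\in C_u$. A mistake at time $t$ is then *discounted* if $r_t\in C_t$ and some $t'\in\{0,\dots,t-1\}$ satisfies
$$\big(t'=0\ \text{ or }\ \pi_{t'}=\pi_t\big)\qquad\text{and}\qquad r_t\notin C_u\ \text{ for all }t'<u<t.\tag{1}$$
Here $\pi$ and $C$ are those held at time $t$, including their past coordinates.

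The loss of a round is 0 for a correct prediction, 1 for an abstention, $3/2$ for a discounted mistake, and 2 for any other mistake. Between rounds the predictor may *switch* to a new $\pi$ and $C$, for a loss of $k-1$.

### 5.1 Predictor

At the start, toss independent coins $b_1,\dots,b_T\in\{0,1\}$ with $\mathbb P(b_t=1)=9/17$. The *blend* of two sequences $g,h$ has candidate sets $C_t=\{g_t,h_t\}$ and is defined as follows.

If $g_t=h_t$, then $\pi_t$ is this page. Otherwise, let $\tau(t)$ be the last time $u<t$ with $C_u\cap C_t\ne\emptyset$, or 0 if there is none. By a fixed rule, choose a *favorite* page in $C_{\tau(t)}\cap C_t$, or in $C_t$ if $\tau(t)=0$. Let $\pi_t$ be the favorite if $b_t=1$, and the other candidate if $b_t=0$.

**Lemma 8.** Fix $g$ and $h$. If exactly one of $g_t,h_t$ equals $r_t$, the expected loss of their blend in round $t$ is at most $16/17$.

*Proof.* If $r_t$ is the favorite, a mistake has probability $8/17$ and costs at most 2.

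Otherwise a mistake has probability $9/17$. It satisfies (1) with $t'=\tau(t)$ whenever $\tau(t)=0$ or $\pi_{\tau(t)}$ is the favorite of round $t$. This event is independent of $b_t$ and has probability at least $8/17$. So the expected loss is at most $\frac9{17}(2-\frac4{17})=\frac{270}{289}<\frac{16}{17}$. ∎

For $\gamma\in(0,1)$, give each hypothesis the weight $(1-\gamma)^m$, where $m$ is its number of errors before round $t$. Let $\xi_t$ be the normalized weights, and let $\alpha_t=\xi_t\{h:h_t\ne r_t\}$.

> **Predictor 1: caching, agnostic setting**
>
> 1. Set $\gamma=1/(17k)$. Draw $g,h\in\mathcal H$ uniformly and independently.
> 2. In round $t$, hold the blend of $g$ and $h$.
> 3. After round $t$, treat $g$ and $h$ independently. A sample that was right is kept. A sample that was wrong is replaced with probability $\gamma(1-\alpha_t)/(1-\gamma\alpha_t)$. Its replacement is drawn from $\xi_t$ conditioned on being right in round $t$.

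**Lemma 9.** The expected total loss of Predictor 1 is at most $2\mu^\star+34k\ln\ell$. The variant that holds $\pi=g$ and uses $\gamma=2/(k+2)$ has expected total loss at most $4\mu^\star+(2k+1)\ln\ell$.

*Proof.* Suppose that a sample has law $\xi_t$. Step 3 multiplies the probability of each wrong hypothesis by $(1-\gamma)/(1-\gamma\alpha_t)$, and that of each right one by $1/(1-\gamma\alpha_t)$. The result is $\xi_{t+1}$. So in round $t$, the samples $g,h$ have law $\xi_t$ and are independent of each other and of the coins. Each is replaced with probability
$$\frac{\gamma\,\alpha_t(1-\alpha_t)}{1-\gamma\alpha_t}.\tag{2}$$

Put $\eta=-\ln(1-\gamma)\ge\gamma$ and $\varphi(x)=-\ln(1-\gamma x)/\eta$. The final total weight is $\ell\prod_t(1-\gamma\alpha_t)$, and it is at least $(1-\gamma)^{\mu^\star}$. Therefore
$$\sum_t\varphi(\alpha_t)\le\mu^\star+\frac{\ln\ell}{\eta}.\tag{3}$$

We have $\varphi(0)=0$, $\varphi(1)=1$, and $\varphi''\le K:=\gamma/(1-\gamma)^2$ on $[0,1]$. The function $2\varphi(x)-2x+Kx(1-x)$ is thus concave and vanishes at 0 and 1. It follows that
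$$2x\le2\varphi(x)+Kx(1-x)\qquad\text{for }0\le x\le1.\tag{4}$$

By Lemma 8, the expected loss of round $t$ is at most
$$2\alpha_t^2+\tfrac{16}{17}\cdot2\alpha_t(1-\alpha_t)=2\alpha_t-\tfrac2{17}\alpha_t(1-\alpha_t).$$
By (2) and (4), the expected loss of round $t$ together with the switch after it is at most
$$2\varphi(\alpha_t)+\Big(\frac{\gamma}{(1-\gamma)^2}+\frac{2(k-1)\gamma}{1-\gamma}-\frac2{17}\Big)\alpha_t(1-\alpha_t)\le2\varphi(\alpha_t).\tag{5}$$
For the last step, note that $\frac{\gamma}{1-\gamma}=\frac1{17k-1}$ and $\frac1{1-\gamma}\le\frac{17}{16}$. So the two positive terms in the bracket sum to at most $\frac{2k-15/16}{17k-1}\le\frac2{17}$. Summing (5) and applying (3) proves the first claim.

For the variant, (2) is at most $\gamma\alpha_t$, and $\gamma\alpha_t\le\eta\varphi(\alpha_t)$. So round $t$ and its switch cost at most
$$(2/\gamma+k-1)\,\gamma\alpha_t\le(2k+1)\,\eta\,\varphi(\alpha_t)$$
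in expectation. The inequality $\ln(1+x)\le x/\sqrt{1+x}$ for $x\ge0$ gives
$$\eta=\ln(1+2/k)\le\frac2{\sqrt{k^2+2k}}\le\frac4{2k+1}.$$
Now apply (3). ∎

### 5.2 Algorithm

The algorithm applies Belady's rule [Bel66] to its own cache, with the current prediction in place of the future. A switch does not itself change the cache.

> **Algorithm 2: caching, agnostic setting**
>
> 1. If $r_t\in x_{t-1}$, keep the cache unchanged.
> 2. Otherwise there is a fault. Let $\pi$ be the prediction held in round $t$, and put $\nu_t(p)=\min\{u>t:\pi_u=p\}$, with $\min\emptyset=\infty$. Evict a page $p\in x_{t-1}$ with the largest $\nu_t(p)$, and load $r_t$.

**Lemma 10.** In every run, the regret of Algorithm 2 is at most the total loss of its predictor.

*Proof.* We cut the run into phases, compare with the optimum in each phase, and charge the excess to rounds and switches. Write $r[s,e]$ for the set of pages requested at times $s,\dots,e$. There is no request at time 0.

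*Phases.* The switches cut time into epochs. Consider an epoch $(a,b]$ with prediction $\pi$, and start with $e=b$. Let $s$ be the last time in $(a,e)$ at which the algorithm evicts a page $p$ with $\nu_s(p)\le e$. If there is no such time, let $s=a$. Declare $(s,e]$ a phase, and if $s>a$ repeat with $e:=s$. By the choice of $s$, every phase has the following property:
$$\text{a page evicted at a time }u\in(s,e)\text{ does not occur among }\pi_{u+1},\dots,\pi_e.\tag{6}$$

*The excess in a phase.* Call a fault at $t\in(s,e]$ *repeated* if $r_t\in r[s,t-1]$, and let $R$ be the number of repeated faults.

Suppose first that $s\ge1$. Call a page of $x_s\setminus\{r_s\}$ *used* if its first request after $s$ lies in the phase and is a hit. Call it *wasted* otherwise, and let $W$ be the number of wasted pages. The algorithm loads pages only on request, so the number of faults that are not repeated is
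$$(|r[s,e]|-1)-(k-1-W)=|r[s,e]|-k+W.$$
A fixed optimal solution pays at least $|r[s,e]|-k$ during $(s,e]$. So the excess of the algorithm in this phase is at most $R+W$.

If $s=0$, the optimum pays at least $|r[0,e]|$, and the excess is at most $R$.

*Charging repeated faults.* If the fault at $t$ is repeated, then $r_t$ was evicted at some time in $(s,t)$. By (6), $\pi_t\ne r_t$. Place a *repeat charge* on round $t$.

*Charging wasted pages.* If $s=a\ge1$, charge $W\le k-1$ to the switch that opened the epoch.

If $s>a$, let $p$ be a wasted page and put $t=\nu_s(p)$. At time $s$ the algorithm kept $p$ and evicted another page $z$ with $\nu_s(z)\le e$. Distinct pages cannot have the same finite value of $\nu_s$, so $t<\nu_s(z)\le e$. By (6), $p$ is not evicted during $(s,t)$. A request to $p$ in $(s,t]$ would therefore make it used. Hence $r_t\ne p=\pi_t$, and round $t$ is a mistake. Place a *waste charge* on it.

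Different wasted pages charge different rounds. A round $t$ that receives a waste charge in the phase $(s,e]$ satisfies
$$s>a,\qquad t<e,\qquad \pi_u\ne\pi_t\ \text{ for all }s<u<t.\tag{7}$$

A correct round thus has no charge, an abstention has at most one, and a mistake has at most two. Call a mistake *light* if it has at most one charge. It remains to show that there are at most twice as many discounted mistakes as light ones. For this it suffices to map the discounted mistakes with two charges injectively to light mistakes.

*The discount.* Let $t\in(s,e]$ be a discounted mistake with both charges, and take $t'$ from (1). By (7), $t'\le s$. The fault at $t$ is repeated, so there is a first time $u\in[s,t)$ with $r_u=r_t$. We map $t$ to $u$. Since $s>a$, round $u$ lies in the same epoch as $t$.

- *Round $u$ is a mistake.* If $u>t'$, then (1) gives $r_u\notin C_u$, whereas $\pi_u\in C_u$. If $u=t'$, then $t'\ge1$ and $\pi_u=\pi_t\ne r_t=r_u$.
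- *Round $u$ is light.* If $u>s$, it is the first request to its page in $[s,e]$, so it has no repeat charge. If $u=s$, it is the last round of the preceding phase, so by (7) it has no waste charge.
- *The map is injective.* Round $u$ determines the phase through $s\le u<e$. Since $t'\le s$, condition (1) shows that $t$ is the first time after $s$ whose candidate set contains $r_u$. ∎

Combining Lemmas 9 and 10 proves Theorem 2.

## 6 Deterministic Algorithms and Large Classes

We keep Algorithm 2 and change only the predictor.

For $V\subseteq\mathcal H$, write $V_{t,p}=\{h\in V:h_t=p\}$. The *Littlestone dimension* is defined recursively. The empty class has dimension $-1$, and every other class has dimension at least 0. For $j\ge0$, we have $\dim V\ge j+1$ exactly when there are a time $t$ and pages $p\ne q$ such that $V_{t,p}$ and $V_{t,q}$ both have dimension at least $j$.

Let $S(V)$ be a sequence whose $t$-th page maximizes $\dim V_{t,p}$ over $p$. For nonempty $V$, the definition gives
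$$S(V)_t\ne q\quad\Longrightarrow\quad\dim V_{t,q}\le\dim V-1.\tag{8}$$

**A pool of experts.** An *expert* is a weighted copy of a subclass $V$, possibly empty, and it predicts $S(V)$. The pool starts with the single expert $\mathcal H$, of weight 1. Fix $0<\gamma\le\frac14$, $0<\delta\le1$ and an integer $L\ge1$, and put $\eta=-\ln(1-\gamma)$.

An *update* uses a batch of at most $L$ past rounds. Suppose that an expert $V$ of weight $w$ was wrong in $m$ rounds of the batch. For each such round $t$, it creates a child $V_{t,r_t}$ of weight $\delta\gamma w/L$. Its own weight becomes $(1-(1+\delta)\gamma m/L)\,w$.

For a round $t$ in the batch, let $\alpha_t$ be the fraction of the weight, before the update, that was wrong in round $t$.

**Lemma 11.** For successive updates with disjoint batches $B_1,B_2,\dots$,
$$\sum_j-\ln\Big(1-\frac\gamma L\sum_{t\in B_j}\alpha_t\Big)\le\frac{(1+2\delta)\,\eta\,\mu^\star}L+d\ln(1+1/\delta).$$

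*Proof.* An expert and its new children together have weight $(1-\gamma m/L)w$. So the left side is minus the natural logarithm of the final total weight.

Let $h^\star$ be a best hypothesis and put $\theta=\delta/(1+\delta)$. Let $\Psi$ be the sum of $w(V)\theta^{\dim V}$ over the experts that contain $h^\star$. Initially $\Psi=\theta^d$, and $\Psi$ never exceeds the total weight.

Suppose that $h^\star$ errs $m^\star$ times in a batch and that an expert $V\ni h^\star$ errs $m$ times. At least $m-m^\star$ of its children contain $h^\star$. By (8), each of these contributes at least $\delta\gamma/(L\theta)=(1+\delta)\gamma/L$ times the old term of $V$. So the update multiplies $\Psi$ by at least
$$1-(1+\delta)\gamma m^\star/L\ge(1-(1+\delta)\gamma)^{m^\star/L}.$$
The final total weight is therefore at least $\theta^d(1-(1+\delta)\gamma)^{\mu^\star/L}$. Finally, $(1+\delta)\gamma\le\frac12$ implies $-\ln(1-(1+\delta)\gamma)\le\eta+2\delta\gamma\le(1+2\delta)\eta$. ∎

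**Deterministic predictor.** This predictor abstains unless there is a large majority, and it learns in batches.

> **Predictor 3: caching, deterministic**
>
> 1. Set $n=\lceil15/\epsilon\rceil$, $\gamma=\delta=1/n$ and $L=nk$.
> 2. For every $u$, let $\pi_u$ be the page predicted for time $u$ by at least $2/3$ of the weight. If there is none, let $\pi_u=\bot$.
> 3. Hold $\pi$ and collect the rounds of positive loss until their total loss is at least $L$. Update the pool with this batch and return to step 2.

**Lemma 12.** The total loss of Predictor 3 is at most $(3+\epsilon)\mu^\star+O(\epsilon^{-2}\log(1/\epsilon)\,kd)$.

*Proof.* Each batch has at most $L$ rounds. For the analysis, perform an update with the last, incomplete batch as well. Let $\Lambda$ be the total loss of the rounds.

A mistake has $\alpha_t\ge2/3$ and an abstention has $\alpha_t>1/3$. So the left side of Lemma 11 is at least $\gamma\Lambda/(3L)$. Using $\eta\le\gamma(1+\gamma)$, we obtain
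$$\Lambda\le3(1+2/n)(1+1/n)\mu^\star+3n^2kd\ln(n+1).$$
There are at most $\Lambda/L$ switches, so the total loss is at most $(1+1/n)\Lambda$. The claim follows from $3(1+2/n)(1+1/n)^2\le3+15/n$. ∎

For a finite class, one can instead start from $\ell$ singletons of weight $1/\ell$ and take $\delta=0$. The best singleton keeps weight at least $(1-\gamma)^{\mu^\star/L}/\ell$. The same proof then gives a deterministic polynomial-time algorithm with regret $(3+\epsilon)\mu^\star+O(\epsilon^{-2}k\log\ell)$.

**Randomized predictor.** Take $L=1$, $\gamma=1/(17k)$ and $\delta=\epsilon/7$, and update the pool after every round. Run Predictor 1 with $g,h$ drawn from the pool and with $\xi_t$ the normalized pool weights. After its step 3, each sample that was wrong and was not replaced moves to its child, independently, with probability $\delta\gamma/(1-\gamma)$.

**Lemma 13.** The expected total loss of this predictor is at most $(2+\epsilon)\mu^\star+O(\log(1/\epsilon)\,kd)$.

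*Proof.* Step 3 accounts for multiplying the wrong weights by $1-\gamma$. The extra move accounts for splitting them between parent and child. So the samples again have law $\xi_t$, and (5) bounds all the loss except that of the extra switches.

In round $t$, the extra switches cost at most
$$\frac{2(k-1)\delta\gamma\,\alpha_t}{1-\gamma}\le\frac{\delta\alpha_t}8\le\delta\varphi(\alpha_t)$$
in expectation, because $\varphi(x)\ge(1-\gamma)x$. By Lemma 11, the expected total loss is at most
$$(2+\delta)\sum_t\varphi(\alpha_t)\le(2+\delta)\big((1+2\delta)\mu^\star+17kd\ln(1+1/\delta)\big).$$
Finally, $(2+\delta)(1+2\delta)\le2+\epsilon$. ∎

Lemmas 10, 12 and 13 together prove Theorem 3.

## 7 Lower Bounds

Our inputs are concatenations of blocks on disjoint sets of pages. In every block, the optimum loads each page exactly once. So the algorithm incurs one unit of regret for each page that is absent from its cache at some moment between two requests to that page.

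**Branching block.** This is a variant of the block in [EKMM24]. Request
$$p_1,\dots,p_{k-1},\ q_1,\dots,q_{k-1},\ z,$$
and then either $p_1,\dots,p_{k-1}$ or $q_1,\dots,q_{k-1}$. The optimum reserves $k-1$ slots for the repeated group and serves everything else in the last slot.

After serving $z$, the algorithm lacks at least $k-1$ of the other $2k-2$ pages. A uniformly random ending gives expected regret at least $(k-1)/2$. Against a deterministic algorithm, the worse ending gives regret at least $\lfloor k/2\rfloor$.

**Error block.** All hypotheses read
$$p_1,\dots,p_{k-1},\ q,\ z,\ q,\ y_1,\dots,y_m,\ p_1,\dots,p_{k-1}.$$
In the input, the second request to some $p_J$ is replaced by a request to some $y_I$. The optimum reserves $k-2$ slots for the pages $p_j$ with $j\ne J$. One further slot holds $p_J$, then $q$, then $y_I$. The last slot serves $z$ and the other pages $y_i$.

After serving $z$, the algorithm lacks one of the $k$ pages $q,p_1,\dots,p_{k-1}$. That page is requested again unless it is $p_J$. After serving $y_m$, the algorithm holds at most $k$ of the pages $y_i$.

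Both moments precede the first request that depends on $I$ or $J$. So independent uniform choices of $I$ and $J$ give expected regret at least
$$\Big(1-\frac1{k-1}\Big)+\Big(1-\frac km\Big).$$
If the algorithm is deterministic, $k\ge3$ and $m>k$, then some choice of $I$ and $J$ gives regret at least 2.

**Binary block.** Request
$$p_1,\dots,p_k,\ z,\ p_3,\dots,p_k,$$
and then one of $p_1,p_2$. Only $k-1$ pages are repeated, so the optimum loads each page once. After serving $z$, the algorithm lacks some $p_i$. Against a deterministic algorithm, one of the two endings therefore gives regret at least 1.

*Proof of Theorem 4.* For (a) and (b), concatenate $\log\ell$ branching blocks and $\mu$ error blocks. Take $m\ge k/\epsilon$ for (a) and $m=k+1$ for (b). The class contains one hypothesis for each choice of endings of the branching blocks. Every input described above has $\mu^\star\le\mu$. Choose the blocks independently at random for (a), and successively against the algorithm for (b). Adding the regrets of the blocks gives the two claims.

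For (c), concatenate $n=\ell/2$ binary blocks and identify the endings with vectors in $\{\pm1\}^n$. Let the class consist of the rows $H_1,\dots,H_n$ of a Hadamard matrix and their negations. Every deterministic algorithm has regret at least $n$ on some input $y$. Since $\sum_i\langle H_i,y\rangle^2=n^2$, some hypothesis has inner product at least $\sqrt n$ with $y$. Hence $\mu^\star\le(n-\sqrt n)/2$, and the regret is at least $2\mu^\star+\sqrt n$. ∎

## 8 A Note on Load Balancing

The second main theorem of [EKMM24] concerns load balancing on unrelated machines. Its deterministic bounds carry an extra factor $\log\tau$, where $\tau$ is the number of job types. This factor enters only through their bound on the makespan of a median instance, and the following lemma removes it.

We use the rounding theorem of [LST90]. It states that a fractional assignment with loads at most $D$, which uses only job–machine pairs of processing time at most $\kappa$, can be rounded to a schedule of makespan at most $D+\kappa$.

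**Lemma 14.** Let $I_1,\dots,I_j$ be instances of makespan at most $\kappa$. Suppose that for each job type $p$, the instance $\tilde I$ has $\tilde n_p$ jobs of type $p$, where $\tilde n_p$ is a median of the corresponding counts in $I_1,\dots,I_j$. Then $\tilde I$ has makespan at most $3\kappa$.

*Proof.* Superimpose optimal schedules of the $j$ instances, each with weight $2/j$. The loads are at most $2\kappa$, and every pair used has processing time at most $\kappa$. At least half of the instances have $\tilde n_p$ or more jobs of type $p$, so this type is assigned total mass at least $\tilde n_p$. Discard the surplus, divide the rest evenly among the $\tilde n_p$ jobs, and round. ∎

With this lemma, the analysis of [EKMM24] gives deterministic competitive ratio $O(\log\ell)$ in the realizable setting, which matches their lower bound.
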